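\documentclass[runningheads,a4paper]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\ext}{ext}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RS}{\mathbb{R}^{\mathcal{S}}}
\newcommand{\pp}{{\pi,\psi}}

\begin{document}

\title{A Short Convergence Proof for Planning with Information Costs
and Model Uncertainty in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for Free Energy Iteration}
\institute{}
\maketitle

\begin{abstract}
Grau-Moya, Leibfried, Genewein and Braun introduced a planning problem in
which both the policy and the belief about the transition model pay a
Kullback-Leibler cost. Their main result says that the optimal free energy is
the only solution of a generalized Bellman equation, and that value iteration
approximates it within an explicit number of steps. Here we derive both
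statements from one inequality, MacQueen's residual bound. This bound is
usually a consequence of the Bellman equation, but it can be read off directly
from the definition of the free energy. The resulting proof uses no fixed
point theorem, no optimal or greedy policy and no policy-evaluation operators,
and it is the same for optimistic and pessimistic agents.
\end{abstract}

\section{Introduction}

Since the work of Shapley \cite{shapley}, Blackwell \cite{blackwell} and
Denardo \cite{denardo}, discounted planning problems have usually been solved
in two stages. First the Bellman operator is shown to be a contraction, so
that Banach's theorem provides a fixed point. Then a verification argument
shows that this fixed point is the optimal value. The same pattern is followed
for Markov Decision Processes (MDPs) with regularized policies \cite{geist},
with uncertain transitions \cite{iyengar,grandclement}, and with both
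\cite{mai,lin}.

Grau-Moya et al.\ \cite{source} proposed a model in which limited computation
and model uncertainty are both expressed as information costs. Depending on
the sign of a parameter, the belief about the dynamics either cooperates with
the policy or opposes it. Their fixed point theorem is proved for the two
signs separately, by a series of inductions. These start from a policy and a
belief that are taken to be optimal in all states at once. A further argument
gives the rate of convergence.

In this paper we prove both results, Theorems~1 and~2 of \cite{source}, by
comparing the optimal free energy with an \emph{arbitrary} vector. For a given
policy and belief, the difference between their free energy and this vector
is, up to a constant factor, an average of one-step residuals. The residuals
of different states depend on different variables and can therefore be
optimized separately. It follows that every vector that nearly solves the
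Bellman equation is close to the optimal free energy, and value iteration
produces such vectors.

\section{Background and Notation}

The state set $\cS$ and the action set $\mathcal A$ are finite, and
$0<\gamma<1$ is the discount factor. The rewards satisfy
$l\le R_{s,a}^{s'}\le u$, and we put $\eta=\max\{|u|,|l|\}$. The transition
probabilities $T_\theta(s'|a,s)$ depend measurably on a parameter $\theta$ in
an arbitrary measurable space. For $F\in\RS$ we write $\|F\|=\max_s|F(s)|$.

\subsection{Policies and Beliefs}

We are given a prior policy $\rho(a|s)$, a reference belief $\mu(\theta|a,s)$
and real parameters $\alpha>0$ and $\beta\ne0$. (The limit values are treated
in Section~\ref{sec:examples}.) A \emph{policy} $\pi$ consists of one
distribution $\pi(\cdot|s)$ for each $s$, and a \emph{belief} $\psi$ of one
distribution $\psi(\cdot|a,s)$ for each $(a,s)$. These distributions are
chosen freely, subject only to the requirement, implicit in \cite{source},
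that the information costs
\[
K_\pi(s)=\KL\big(\pi(\cdot|s)\,\|\,\rho(\cdot|s)\big),\qquad
K_\psi(a,s)=\KL\big(\psi(\cdot|a,s)\,\|\,\mu(\cdot|a,s)\big)
\]
are finite. The symbol $\ext$ means $\sup$ if $\beta>0$ and $\inf$ if
$\beta<0$. We do not assume that any extremum is attained.
Corollary~\ref{cor:attained} will justify the notation $\max$ and $\min$ used
in \cite{source}.

\subsection{One-Step Free Energies}

We recall the Gibbs variational formula. Let $q$ be a distribution, $f$ a
bounded measurable function and $\lambda\neq0$. Put $Z=\E_q[e^{\lambda f}]$
and $q^*=q\,e^{\lambda f}/Z$. Since $\log(dq^*/dq)=\lambda f-\log Z$ is
bounded, $\KL(q^*\|q)$ is finite, and every $p$ with $\KL(p\|q)<\infty$
satisfies
\begin{equation}\label{eq:gibbs}
\E_p[f]-\frac1\lambda\KL(p\|q)=\frac1\lambda\log Z-\frac1\lambda\KL(p\|q^*).
\end{equation}
Hence $\frac1\lambda\log Z$ is the maximum of the left side for $\lambda>0$
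and its minimum for $\lambda<0$, attained at $p=q^*$. We need this formula
only to write the algorithm and the optimizers in closed form.

\section{Free Energy Planning in MDPs}

The free energy of a pair $(\pi,\psi)$ is defined in \cite{source} as
\[
F_\pp(s)=\lim_{n\to\infty}\E\sum_{t=0}^{n-1}\gamma^t
\left(R_{s_t,a_t}^{s_{t+1}}
-\frac1\beta\log\frac{\psi(\theta_t|a_t,s_t)}{\mu(\theta_t|a_t,s_t)}
-\frac1\alpha\log\frac{\pi(a_t|s_t)}{\rho(a_t|s_t)}\right),
\]
where $s_0=s$, and $a_t$, $\theta_t$, $s_{t+1}$ are drawn in turn from $\pi$,
$\psi$, $T_{\theta_t}$. The states form a Markov chain whose transition matrix
and expected one-step payoff are
\begin{align*}
P_\pp(s,s')&=\E_{\pi(a|s)}\E_{\psi(\theta|a,s)}\big[T_\theta(s'|a,s)\big],\\
g_\pp(s)&=\E_{\pi(a|s)}\E_{\psi(\theta|a,s)}\E_{T_\theta(s'|a,s)}
\big[R_{s,a}^{s'}\big]
-\frac1\beta\E_{\pi(a|s)}\big[K_\psi(a,s)\big]-\frac1\alpha K_\pi(s).
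\end{align*}
Thus $F_\pp=\sum_{t\ge0}\gamma^tP_\pp^t\,g_\pp$. The optimal free energy and
the Bellman operator are
\begin{align}
F^*(s)&=\sup_\pi\ext_\psi\,F_\pp(s),\label{eq:Fstar}\\
BF(s)&=\sup_\pi\ext_\psi\,\big(g_\pp+\gamma P_\pp F\big)(s).\label{eq:B}
\end{align}
Note that $g_\pp(s)$ and row $s$ of $P_\pp$ involve only the choices
$\pi(\cdot|s)$ and $\psi(\cdot|\cdot,s)$ made at the state $s$.

\subsection{The Iteration in Closed Form}\label{sec:closed}

For $F\in\RS$ put
\begin{align*}
U_F(\theta,a,s)&=\E_{T_\theta(s'|a,s)}\big[R_{s,a}^{s'}+\gamma F(s')\big],\\
Q_F(a,s)&=\frac1\beta\log\E_{\mu(\theta|a,s)}\big[e^{\beta U_F(\theta,a,s)}\big].
\end{align*}
Applying \eqref{eq:gibbs} to each $\psi(\cdot|a,s)$ and then to $\pi(\cdot|s)$
gives
\begin{align}
\ext_\psi\big(g_\pp+\gamma P_\pp F\big)(s)
&=\E_{\pi(a|s)}\big[Q_F(a,s)\big]-\frac1\alpha K_\pi(s),\label{eq:inner}\\
BF(s)&=\frac1\alpha\log\E_{\rho(a|s)}\big[e^{\alpha Q_F(a,s)}\big].
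\label{eq:closed}
\end{align}
The extremum in \eqref{eq:inner} is attained by
$\psi_F\propto\mu\,e^{\beta U_F}$, and the supremum over $\pi$ by
$\pi_F\propto\rho\,e^{\alpha Q_F}$. Algorithm~1 of \cite{source}, which we
call \emph{free energy iteration}, starts from the zero vector and repeats the
update \eqref{eq:closed}. After $i$ iterations it has computed $B^i0$.

\section{Convergence}

We first prove the fixed point theorem and then the bound on the number of
iterations. The two theorems are numbered as in \cite{source}. All estimates
are derived from the definitions \eqref{eq:Fstar} and \eqref{eq:B}.

\begin{theorem}\label{thm:fixed}
The optimal free energy $F^*$ is the unique fixed point of $B:\RS\to\RS$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:residual} and~\ref{prop:decay} below show that $F^*$ is
finite, that $B$ is continuous and that $B^iF\to F^*$ for every $F\in\RS$.
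Letting $i\to\infty$ in $B(B^iF)=B^{i+1}F$ gives $BF^*=F^*$. If $BF=F$, the
sequence $B^iF$ is constant, so $F=F^*$. \qed
\end{proof}

\begin{proposition}\label{prop:residual}
For every $F\in\RS$ and every state $s$,
\begin{equation}\label{eq:residual}
\min_{x\in\cS}\,(BF-F)(x)\;\le\;(1-\gamma)(F^*-F)(s)\;\le\;
\max_{x\in\cS}\,(BF-F)(x).
\end{equation}
\end{proposition}

\begin{proof}
Let $h_\pp=g_\pp+\gamma P_\pp F-F$. The terms containing $F$ telescope in
\begin{equation}\label{eq:telescope}
\sum_{t\ge0}\gamma^tP_\pp^t\,h_\pp=F_\pp-F .
\end{equation}
The matrix $(1-\gamma)\sum_{t\ge0}\gamma^tP_\pp^t$ is stochastic, and
therefore
\[
\min_x h_\pp(x)\;\le\;(1-\gamma)(F_\pp-F)(s)\;\le\;\max_x h_\pp(x).
\]
Apply $\ext_\psi$ and then $\sup_\pi$ to all three terms. Each of these
operations passes inside $\min_x$ and $\max_x$. Indeed, entry $x$ depends only
on the choices made at $x$, so the finitely many entries can be brought
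arbitrarily close to their extrema simultaneously, and $\min$ and $\max$ are
continuous and nondecreasing in the entries. Since
$\sup_\pi\ext_\psi h_\pp(x)=(BF-F)(x)$, the result is \eqref{eq:residual}.
\qed
\end{proof}

\begin{proposition}\label{prop:decay}
We have $\|B0\|\le\eta$. For all $F,G\in\RS$ and $i\ge0$ we have
$\|BF-BG\|\le\gamma\|F-G\|$ and
\begin{equation}\label{eq:decay}
\|F^*-B^iF\|\le\frac{\gamma^i}{1-\gamma}\,\|BF-F\| .
\end{equation}
\end{proposition}

\begin{proof}
If a function of $(\pi,\psi)$ is changed by at most $c$ everywhere, then its
$\sup_\pi\ext_\psi$ changes by at most $c$. With zero rewards and $F=0$, the
right side of \eqref{eq:B} is $0$, because the information costs are
nonnegative and vanish at $\psi=\mu$ and $\pi=\rho$, respectively. Restoring
the rewards is a change of at most $\eta$, and replacing $F$ by $G$ is a change
of at most $\gamma\|F-G\|$. This proves the first two claims.
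Proposition~\ref{prop:residual}, applied to $B^iF$, now gives
\[
(1-\gamma)\|F^*-B^iF\|\le\|B^{i+1}F-B^iF\|\le\gamma^i\|BF-F\|,
\]
which is \eqref{eq:decay}. \qed
\end{proof}

\begin{theorem}\label{thm:rate}
Let $0<\epsilon<\frac{\eta}{1-\gamma}$. After
$i=\big\lceil\log_\gamma\frac{\epsilon(1-\gamma)}{\eta}\big\rceil$ steps of
free energy iteration from the zero vector,
$\max_s|F^*(s)-B^i0(s)|\le\epsilon$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:decay} the error is at most
$\gamma^i\eta/(1-\gamma)$, and $\gamma^i\le\epsilon(1-\gamma)/\eta$. \qed
\end{proof}

This completes the proof of both theorems. The existence of an optimal pair,
which is the starting point of the argument in \cite{source}, is now a
consequence.

\begin{corollary}\label{cor:attained}
For every policy, the inner extremum in \eqref{eq:Fstar} is attained by one
belief in all states at once. The outer supremum is attained in all states by
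$\pi^*=\pi_{F^*}$, and $F^*=F_{\pi^*,\psi^*}$ with $\psi^*=\psi_{F^*}$.
\end{corollary}

\begin{proof}
Fix $\pi$, put $V_\pi=\ext_\psi F_\pp$, and let $B_\pi F$ be the finite vector
given by \eqref{eq:inner}. The proof of Theorem~\ref{thm:fixed} with
$\sup_\pi$ omitted shows that $V_\pi$ is the unique fixed point of $B_\pi$.
(That proof uses $\|B0\|\le\eta$ only to know that $B0$ is finite.) For
$F=V_\pi$ and $\psi=\psi_F$ we get $h_\pp=B_\pi F-F=0$, so $F_\pp=V_\pi$ by
\eqref{eq:telescope}. Finally, $B_{\pi^*}F^*=BF^*=F^*$, so $V_{\pi^*}=F^*$ by
uniqueness. \qed
\end{proof}

\section{Examples: Sharpness and Limit Cases}\label{sec:examples}

If all rewards equal $\eta>0$, then $B^i0=\eta(1-\gamma^i)/(1-\gamma)$ and
$F^*=\eta/(1-\gamma)$ in every state. The error is exactly
$\gamma^i\eta/(1-\gamma)$, so the number of iterations in
Theorem~\ref{thm:rate} cannot be lowered.

The limit cases discussed in \cite{source} need no passage to the limit. For
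$\alpha=\infty$ or $\beta=\pm\infty$, delete the corresponding cost from
$g_\pp$. For $\alpha=0$ or $\beta=0$, delete it and allow only $\pi=\rho$ or
$\psi=\mu$, respectively. The choices at different states remain independent,
and $B0$ still vanishes when the rewards do. Hence both theorems hold with the
same proofs for the operator \eqref{eq:B}. This includes $\beta=\pm\infty$
with a Dirichlet reference belief, where an extremal belief need not exist.

\section{Discussion and Conclusions}

We have obtained the fixed point theorem and the iteration bound of
\cite{source} from a telescoping sum, an exchange of extrema and a Lipschitz
estimate. Compared with the original proof, this removes the fixed point
analysis of each pair $(\pi,\psi)$, the six comparisons by induction and the
separate treatment of the two signs of $\beta$. Neither an optimal pair nor a
bound on $F^*$ has to be known in advance.

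The shortest earlier route known to us is the contraction argument of
\cite{shapley,blackwell,denardo}, in the form used for regularized and robust
problems in \cite{geist,mai,lin}. Its contraction step is carried out for a
closely related two-player free energy operator in \cite{twoplayer}. Applied
to the present problem, this route needs the first two estimates of
Proposition~\ref{prop:decay}, as we do. It then invokes Banach's theorem,
selects a greedy policy and belief for the fixed point, and iterates monotone
policy-evaluation operators to compare the fixed point with $F^*$ from above
and from below. Proposition~\ref{prop:residual} replaces all three steps. It
does the work of the verification, and because it holds for every vector it
also supplies the limit of the iteration. The recent theory of Peng et al.\
\cite{peng} dispenses with contraction and reaches undiscounted problems, but
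it too finds a fixed point first and verifies it with a greedy policy. The
textbook proof by truncating the horizon \cite{bertsekas} derives the Bellman
equation from the convergence of value iteration, and we borrow that order.
However, it uses backward induction over time-dependent policies and needs a
further argument to return to stationary ones.

The ingredients of our proof are classical. For ordinary MDPs the inequality
\eqref{eq:residual} is due to MacQueen \cite{macqueen}, and bounds of this
kind for Markov games were given by van der Wal \cite{vanderwal}. The identity
\eqref{eq:telescope} is the one behind potential-based reward shaping
\cite{ng}. The independence of the choices at different states is known as
rectangularity \cite{iyengar,wiesemann}. Grand-Cl\'ement, Si and Wang
\cite{ssp} identified the simultaneous solvability of the statewise problems
as the property that makes robust dynamic programming valid. The model, the
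two theorems and the formulas of Section~\ref{sec:closed} are those of
\cite{source}. Our contribution is to prove \eqref{eq:residual} before
anything is known about $F^*$, by moving the whole operation
$\sup_\pi\ext_\psi$ through the smallest and the largest residual, and to
deduce the rest from it. We know of no earlier proof arranged in this way,
although so elementary an argument may have been noticed in other settings.

\end{document}
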